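# The Number of Bins Needed to Estimate a Mixture of Count Processes under a Squared-Exponential Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of Poisson processes are usually fitted to counts in $m$ time bins. We determine how large $m$ must be when the number $G$ of clusters is known and the log-intensities lie in a class of entire functions that grow and separate like independent squared-exponential Gaussian processes. Suppose that $N$ processes are observed in each of $J$ groups, and that only the total count of each group in each bin is recorded. As $N,m\to\infty$, the minimax error for the cluster intensities and proportions is $\exp\{-(\frac12+o(1))\min(\log N,\beta^{-1}m\log m)\}$. Here $\beta$ is the largest ratio of size to rank among sets of columns of the matrix of cluster proportions. To first order, $\beta\log N/\log\log N$ bins are therefore necessary and sufficient for an error of $N^{-1/2+o(1)}$, and unequal bins do not help. A single pooled histogram has $\beta=G$, and $J\le G$ generic groups have $\beta=G/J$. If the counts of individual processes are kept, the formula holds with $\beta=1$. The same thresholds hold when the intensities are drawn from the Gaussian process prior.

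**Keywords** Count process · Discretization · Gaussian Cox process · Minimax rate · Mixture models

## 1 Introduction

Event times are often stored as counts in time bins, and mixture models for count processes are commonly fitted in this form. Côme and Oukhellou (2014) cluster bike-sharing stations from hourly counts. Ng and Murphy (2021) give each cluster a logistic Gaussian process intensity with squared-exponential covariance, and cut the observation window into $m$ equal bins. They suggest raising $m$ until the resolution is satisfactory, and mention unequal bins as a possible improvement. How many bins does this model need? And how does the answer change if the counts of different processes are added together before they are released?

We answer both questions to first order, for a known number $G$ of clusters and for log-intensities with the growth that the prior produces. With $N$ processes, about $\log N/\log\log N$ bins are needed to reach the error $N^{-1/2+o(1)}$. Adding all the processes into one histogram multiplies this number by exactly $G$. If the processes are added within groups, the factor is determined by the ranks of submatrices of the matrix of cluster proportions.

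Binning has a long history in nonparametric mixtures. Allman et al. (2009) use it to prove identifiability from three conditionally independent observations. In that setting, Gassiat et al. (2018) study the choice of partition for estimating the mixing weights. Vandermeulen and Scott (2019) show that $2G-1$ observations per subject identify any mixture of $G$ components, and that fewer suffice under extra conditions. Fan et al. (2026) obtain minimax rates for demixing smooth densities from groups. Their method needs a mixing matrix of rank $G$ and an anchor condition, and uses a logarithmic number of bins in an auxiliary step. For a single sample, Tai and Aragam (2023) exhibit a class of nonparametric components whose sample complexity is superpolynomial. Our theorems cover mixing matrices of any rank and components that overlap everywhere, at the price of much stronger smoothness. We know of no earlier sharp bin threshold for a mixture. For one function in the Gaussian reproducing kernel Hilbert space, the error $m^{-m/2+o(m)}$ from $m$ exact evaluations is known (Karvonen and Suzuki 2022).

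Several classical ideas enter the proofs. Fraiman et al. (2024) used Borel's theorem, applied to characteristic functions, to prove identifiability of mixtures. Controlling the zeros of a sum through Wronskians follows Voorhoeve and van der Poorten (1975), and Coman and Poletsky (2007) give related polynomial inequalities for entire functions. The use of the Borsuk–Ulam theorem for lower bounds follows DeVore et al. (1989).

Section 2 collects the analytic background, and Section 3 states the results. Examples follow in Section 4 and limitations in Section 5. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Polynomials and Entire Functions

We rescale time to $I=[-1,1]$ and write $\|h\|=\sup_I|h|$ and $\|h\|_r=\sup_{|z|\le r}|h(z)|$. A polynomial $P$ of degree at most $n$ satisfies Bernstein's growth inequalities

$$\|P\|_{r'}\le (r'/r)^n\|P\|_r\quad(r'\ge r),\qquad \|P\|_1\le 3^n\|P\|. \tag{1}$$

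If $h$ is entire and $|h(z)|\le Ce^{K|z|^2}$, Cauchy's estimate bounds its $k$th Taylor coefficient by $C(2eK/k)^{k/2}$. Its Taylor polynomial $T_nh$ therefore satisfies

$$\|h-T_nh\|_r\le C(2eKr^2/n)^{n/2}\qquad\text{for } n\ge 8eKr^2. \tag{2}$$

We also use the theorem of Borel (1897): if $\varphi_1,\dots,\varphi_k$ are entire and no two differ by a constant, then $e^{\varphi_1},\dots,e^{\varphi_k}$ are linearly independent.

### 2.2 Gaussian Process Paths

Independent centred Gaussian processes $f_1,\dots,f_G$ with covariance $\sigma^2\exp\{-(s-s')^2/2l^2\}$ can be represented as

$$f_g(z)=e^{-z^2/2l^2}\sum_{k\ge0}\xi_{gk}z^k, \tag{3}$$

where the $\xi_{gk}$ are independent centred normal variables with standard deviations $s_k=\sigma l^{-k}/\sqrt{k!}$.

For $K\ge1$, let $\mathcal F_K$ be the set of $G$-tuples $f=(f_1,\dots,f_G)$ of entire functions, real on the real line, such that

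- (A1) $|f_g(z)|\le Ke^{K|z|^2}$ for all $g$ and $z$;
- (A2) $\|f_g-f_h\|_r\ge e^{r^2/K}$ for all $g\ne h$ and $r\ge K$.

These sets increase with $K$ and are compact under locally uniform convergence. If $K\ge G$, then $f_g(z)=ge^{z^2}$ defines a member.

**Proposition 2.1** *Almost surely, the tuple (3) belongs to $\mathcal F_K$ for some $K$.*

*Proof.* Almost surely $|\xi_{gk}|\le C2^ks_k$ for all $k$ and some $C$, and the Cauchy–Schwarz inequality gives (A1). For real $y$, the variable $\mathrm{Re}(f_g-f_h)(iy)$ is centred normal with variance $\sigma^2(1+e^{2y^2/l^2})$. Its absolute value is below $e^{y^2/2l^2}$ with probability $O(e^{-y^2/2l^2})$. The Borel–Cantelli lemma over integers $y$ and the monotonicity of $\|\cdot\|_r$ give (A2). ∎

## 3 Model and Methodology

### 3.1 Binned Mixtures of Poisson Processes

Define

$$\lambda_g(x)=\frac{e^{f_g(x)}}{\int_Ie^{f_g}},\qquad \Lambda_g(x)=\int_{-1}^x\lambda_g,\qquad \Lambda_g(B)=\int_B\lambda_g .$$

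There are $J$ groups of $N$ independent processes each. A process $i$ in group $j$ has label $z_i=g$ with probability $\tau_{jg}$. Given its label, it is a Poisson process with intensity $\alpha_i\lambda_{z_i}$. The scaling factors $\alpha_i$ are deterministic and lie in a fixed compact subset of $(0,\infty)$. For $J=1$ this is the continuous-time model of Ng and Murphy (2021).

The window is cut into bins $B_1,\dots,B_m$, which have equal length unless stated otherwise. Their set of endpoints is $\mathcal X_m$. We consider two kinds of data.

- **Pooled counts:** the total number of events of each group in each bin.
- **Individual counts** (with $J=1$): the number of events of each process in each bin.

The parameter is $\vartheta=(\tau,f)$, and the loss is

$$d(\vartheta,\tilde\vartheta)=\min_\pi\max_{j,g}\max\big\{\|\lambda_g-\tilde\lambda_{\pi(g)}\|,\ |\tau_{jg}-\tilde\tau_{j\pi(g)}|\big\},$$

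where $\pi$ ranges over permutations. We use the same definition for matrices whose rows do not sum to one.

Let $\tau_A$ be the submatrix with columns in $A$. For $\tau$ without a zero column, put

$$\beta(\tau)=\max_{\emptyset\ne A\subset\{1,\dots,G\}}\frac{|A|}{\operatorname{rank}\tau_A}.$$

This quantity is familiar from matroid theory: $\lceil\beta(\tau)\rceil$ is the least number of linearly independent sets that cover the columns (Edmonds 1965).

### 3.2 Minimum Distance Estimation

Fix a parameter set $\mathcal T\times\mathcal F_K$. Here $\mathcal T$ is a non-empty compact set of $J\times G$ matrices whose rows are probability vectors and whose columns are non-zero.

For pooled counts, let $\hat F_j(x)$ be the fraction of the events of group $j$ that fall in $[-1,x]$. We choose $\hat\vartheta\in\mathcal T\times\mathcal F_K$ to minimize

$$\max_j\max_{x\in\mathcal X_m}\Big|\hat F_j(x)-\sum_g\tau_{jg}\Lambda_g(x)\Big|.$$

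For individual counts, we draw two distinct events at random from each process that has at least two. Let $\hat H$ be the empirical distribution function of these pairs. We minimize

$$\max_{x,y\in\mathcal X_m}\Big|\hat H(x,y)-\sum_g\tau_{1g}\Lambda_g(x)\Lambda_g(y)\Big|.$$

Empty averages are set to zero. Both criteria depend only on the bins in which events fall. Their analysis rests on the following deterministic result, proved in Appendix A.

**Proposition 3.1** *Fix $G$, $J$, $K\ge1$, $\beta\ge1$ and $\gamma,\delta\in(0,1)$. There are constants $C$ and $m_0$ with the following property. Let $m\ge m_0$, let $f,\tilde f\in\mathcal F_K$, and let $W,\tilde W$ be $J\times G$ matrices with entries in $[0,1]$. Suppose that*

$$\text{for every } A\neq\emptyset,\ W_A \text{ has at least } |A|/\beta \text{ singular values} \ge\gamma. \tag{4}$$

*Put $E_m=\max_j\max_{x\in\mathcal X_m}|\sum_gW_{jg}\Lambda_g(x)-\sum_g\tilde W_{jg}\tilde\Lambda_g(x)|$. Then*

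$$d\big((W,f),(\tilde W,\tilde f)\big)\le CE_m^{1-\delta}+m^{-(1-\delta)m/(2\beta)}.$$

### 3.3 The Number of Bins

Let $\mathcal R(N,m)=\inf_{\hat\vartheta}\sup_{\vartheta\in\mathcal T\times\mathcal F_K}\mathbb E_\vartheta\, d(\hat\vartheta,\vartheta)$ be the minimax error. The next result is proved in Appendix B.

**Theorem 3.2** *Fix $G$, $J$, $\mathcal T$ and $K\ge2G$. Put $\beta=\max_{\tau\in\mathcal T}\beta(\tau)$ for pooled counts and $\beta=1$ for individual counts. As $N\to\infty$ and $m\to\infty$ in any manner,*

$$\log\mathcal R(N,m)=-\Big(\frac12+o(1)\Big)\min\Big\{\log N,\ \frac{m\log m}{\beta}\Big\}.$$

*The minimum distance estimator attains this rate. The lower bound remains valid for every non-random partition of $I$ into $m$ intervals, even if the labels $z_i$ and the factors $\alpha_i$ are revealed.*

In particular, if $m\sim c\log N/\log\log N$ for a constant $c>0$, then

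$$\mathcal R(N,m)=N^{-\frac12\min(1,\,c/\beta)+o(1)}.$$

The constant $\beta$ comes from counting dimensions. At accuracy $n^{-n/2}$, a log-intensity has about $n$ free coefficients. The clusters in a set $A$ thus have about $|A|n$ unknowns, while the data supply $m\operatorname{rank}\tau_A$ equations for them. The main work is to show that these equations are as informative as their number allows.

### 3.4 Intensities Drawn from the Prior

The threshold is not caused by exceptional parameters. The following result is proved in Appendix C.

**Theorem 3.3** *Draw $f$ from (3) and, independently, draw $\tau$ from a distribution with a density on the product of $J$ simplices. Treat the $\alpha_i$ as known. Put $\beta=\max(1,G/J)$ for pooled counts and $\beta=1$ for individual counts, and let $m^*=\beta\log N/\log\log N$. Fix $0<\delta<1/2$. Under the joint law of the parameter $\vartheta$ and the data, the following hold as $N\to\infty$.*

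1. *If $m\ge m^*$, the posterior probability of $\{\vartheta':d(\vartheta',\vartheta)\le N^{-1/2+\delta}\}$ tends to one in probability.*
2. *If $m\le(1-\delta)m^*$, then $\mathbb P\{d(\hat\vartheta,\vartheta)\le N^{-1/2+\delta/4}\}\to0$ for every estimator and every non-random partition into $m$ intervals.*

## 4 Examples

Table 1 lists the constant for several ways of recording the same events.

**Table 1** The threshold is $\beta\log N/\log\log N$ bins

| Data | $\beta$ |
|---|---|
| One histogram of all events | $G$ |
| Histograms of $J\le G$ groups with generic proportions | $G/J$ |
| Histograms of groups with $\operatorname{rank}\tau=G$ | $1$ |
| Two linked events from each process that has two | $1$ |
| All individual counts, with the true labels | $1$ |

The last two rows show that, to first order in the exponent, two linked events per process are worth as much as the complete labelled counts.

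The rank of $\tau$ alone does not determine the threshold. Take $G=3$ and two groups with proportions $(1,0,0)$ and $(\frac13,\frac13,\frac13)$. The matrix has rank two, but its last two columns are parallel. Hence $\beta=2$, against $3/2$ for two generic groups. A group that contains only one cluster is less useful here than a second mixed group.

## 5 Discussion

Discretizing the data and discretizing the intensity have very different costs. An estimate that is constant on each bin has uniform error at least $(\max_I\lambda_g-\min_I\lambda_g)/(2m)$. It needs $N^{1/2-o(1)}$ bins to reach the error $N^{-1/2+o(1)}$. If the intensities are kept smooth and integrated over the bins, fewer than $\log N$ bins suffice.

The results have limitations. They assume that $G$ is known, and the upper bounds depend on (A1) and (A2), so they say nothing about rougher covariances such as the Matérn family. The $o(1)$ terms in our bounds decay slowly, so $m^*$ is not a numerical rule for a given dataset. We give no efficient algorithm for the minimum distance estimator. Under the prior we locate the threshold, but the exact exponent below it is proved only in the minimax sense.

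## Appendix A: Proof of Proposition 3.1

In the lemmas below, $m$ is large and

$$R=(3K\log m)^{1/2}.$$

We write $X\lesssim Y$ if $X\le e^{Cm}Y$. Constants and $o(\cdot)$ terms depend only on the quantities fixed in Proposition 3.1. Note that $e^{Cm}=R^{o(m)}$. The Wronskian is denoted by $\mathrm{Wr}$.

The first lemma is a version of Cartan's minimum modulus estimate.

**Lemma A.1** *Let $U,V$ be non-zero polynomials with $\deg U+\deg V\le n$. There is $r\in[R,2R]$ such that, on $|z|=r$,*

$$|UV|\ge(5e^3)^{-n}\|U\|_R\|V\|_R,\qquad |U'/U|+|V'/V|\le 9n^2/R .$$

*Proof.* By scaling we may take $R=1$. For each zero $\zeta$ of $UV$, counted with multiplicity, put $y_\zeta=|r-|\zeta||^{-1/2}$. Since $\int_1^2y_\zeta\,dr<3$, some $r$ has $\sum y_\zeta\le3n$. On $|z|=r$ we then have $\sum|z-\zeta|^{-1}\le\sum y_\zeta^2\le9n^2$, which is the second bound.

If $|\zeta|\le4$, then $|z-\zeta|\ge y_\zeta^{-2}\ge e^{-y_\zeta}$. If $|\zeta|>4$, then $|z-\zeta|\ge|\zeta|-2$. In both cases $|z-\zeta|\ge(1+|\zeta|)e^{-y_\zeta}/5$. Multiplying over the zeros gives the first bound. ∎

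**Lemma A.2** *Let $f\in\mathcal F_K$. For $i=1,\dots,p$, let $g_i\in\{1,\dots,G\}$ and let $Q_i$ be a polynomial of degree at most $m$ with $\|Q_i\|_R=1$. Suppose that no index occurs more than twice among the $g_i$. If an index occurs twice, suppose that one of its polynomials is $1$ and the other vanishes at $0$. Then*

$$\|\mathrm{Wr}(Q_1\lambda_{g_1},\dots,Q_p\lambda_{g_p})\|_1\ge R^{-\sum_i\deg Q_i-o(m)} .$$

*Proof.* The $|\lambda_g|$ are bounded below on the unit disc. It therefore suffices to bound the quotient of the Wronskian by $\prod_i\lambda_{g_i}$, which is

$$\Delta=\det\big[(\partial+f_{g_i}')^kQ_i\big]_{0\le k<p,\ 1\le i\le p}.$$

Put $n_0=\lceil m/\sqrt{\log m}\rceil$ and $\phi_g=T_{n_0}f_g$. By (2),

$$\|f_g-\phi_g\|_{3R}\le e^{-m\sqrt{\log m}/3}.$$

For $B\subset\{1,\dots,p\}$, define

$$\Delta_B=\mathrm{Wr}(Q_ie^{\phi_{g_i}}:i\in B)\Big/\prod_{i\in B}e^{\phi_{g_i}},\qquad \Delta_\emptyset=1.$$

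This is a polynomial of degree at most $\sum_{i\in B}\deg Q_i+p^2n_0$. By (A1), $\|\phi_g\|_{3R}\le m^{C}$. Hence (1) and Cauchy's estimates give $\|\Delta_B\|_{2R}\lesssim1$.

We show by induction on $|B|$ that $\|\Delta_B\|_R\gtrsim1$. This is clear for $|B|\le1$. If $B$ consists of two elements with the same index, then $\Delta_B=\pm Q'$ with $Q(0)=0$ and $\|Q\|_R=1$, so $\|\Delta_B\|_R\ge1/R$.

In every other case $B=B_0\cup\{i,i'\}$, with $i,i'\notin B_0$ and $g_i\ne g_{i'}$. Put $U=\Delta_{B_0\cup\{i\}}$, $V=\Delta_{B_0\cup\{i'\}}$ and $\psi=\phi_{g_{i'}}-\phi_{g_i}$. For a tuple $\mathbf y$ of functions, Jacobi's identity states that

$$\mathrm{Wr}(\mathbf y)\,\mathrm{Wr}(\mathbf y,u,v)=\mathrm{Wr}\big(\mathrm{Wr}(\mathbf y,u),\mathrm{Wr}(\mathbf y,v)\big).$$

It gives

$$\pm\Delta_{B_0}\Delta_B=UV\,(\psi'+V'/V-U'/U). \tag{5}$$

By (A2), $\|\psi\|_R\ge m^3-1$. Since $|\psi(0)|\le2K$, it follows that $\|\psi'\|_R\ge m^3/(2R)$.

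Take the circle of Lemma A.1, and the point on it where $|\psi'|$ is largest. At that point $|UV|\gtrsim1$ by the induction hypothesis. The bracket in (5) has modulus at least $m^3/(2R)-Cm^2/R\ge1$, and $|\Delta_{B_0}|\lesssim1$. Thus $\|\Delta_B\|_{2R}\gtrsim1$, and (1) gives $\|\Delta_B\|_R\gtrsim1$. This completes the induction.

For $B=\{1,\dots,p\}$, (1) now gives $\|\Delta_B\|_1\ge R^{-\sum\deg Q_i-o(m)}$. Finally, $\|\Delta-\Delta_B\|_1\lesssim e^{-m\sqrt{\log m}/3}$, which is negligible because $\log R=O(\log\log m)$. ∎

The next lemma is the linearized form of Proposition 3.1.

**Lemma A.3** *Let $f\in\mathcal F_K$, and let $W$ have entries in $[0,1]$ and satisfy (4). Let $x_0<\dots<x_m$ be points of $I$ with gaps at least $1/m$. Let $c_{jg}$ be real numbers, and let $P_g$ be real polynomials of degree at most $(1-\delta)m/\beta$ with $P_g(0)=0$. For all large $m$,*

$$\max_{j,b}\Big|\int_{-1}^{x_b}\sum_g(W_{jg}P_g+c_{jg})\lambda_g\Big|\ \ge\ e^{-m\sqrt{\log m}}\max_{j,g}\max\{\|P_g\|,|c_{jg}|\}.$$

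*Proof.* We may normalize so that the largest of the numbers $\|P_g\|_R$ and $|c_{jg}|$ is $1$. Put $\omega=\exp\{-m\sqrt{\log m}/(G+2)\}$. Suppose, for a contradiction, that the left side is below $\omega^{G+2}$.

*Removing small polynomials.* One of the $G+1$ intervals $(\omega^{i+1},\omega^i]$, $0\le i\le G$, contains none of the numbers $\|P_g\|_R$. Write it as $(\eta\omega,\eta]$, and put $A=\{g:\|P_g\|_R>\eta\}$. If $A$ is empty, then some $|c_{jg}|=1$.

Let $Y$ be the vector of the $p=|A|+G$ functions

$$P_g\lambda_g/\|P_g\|_R\quad(g\in A),\qquad \lambda_g\quad(1\le g\le G).$$

Let $M$ be the $J\times p$ matrix with corresponding columns $(\|P_g\|_RW_{jg})_j$ and $(c_{jg})_j$. The omitted polynomials have norm at most $\eta\omega$, so

$$\Big|\int_{-1}^{x_b}(MY)_j\Big|\le C\eta\omega\qquad\text{for all } j,b. \tag{6}$$

*Combinations that are small on the unit disc.* Let $\rho$ be the number of singular values of $M$ that are at least $\gamma\eta$. Adding columns to a matrix does not decrease its singular values, so (4) gives $\rho\ge\max(1,|A|/\beta)$.

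Choose an orthonormal basis $v_1,\dots,v_p$ of $\mathbb R^p$ that begins with the corresponding $\rho$ right singular vectors. Put $Z_i=v_i^\top Y$ and $\Phi_i(z)=\int_{-1}^zZ_i$. By (6),

$$|\Phi_i(x_b)|\le C\omega\qquad(i\le\rho,\ 0\le b\le m).$$

Let $R_0=R/(3K)$. By (A1), $\|f_g\|_{R_0}\le Km^{1/3}$, and hence $\|\Phi_i\|_{R_0}\lesssim1$ for all $i$.

For $i\le\rho$, interpolate $\Phi_i$ at $x_0,\dots,x_m$. On $|z|\le2$, the $b$th Lagrange polynomial is bounded by $(3m)^m/\{b!(m-b)!\}\lesssim1$, so the interpolant is $\lesssim\omega$. Hermite's integral formula on the circle of radius $R_0$ bounds the remainder by

$$C\{3/(R_0-1)\}^{m+1}\|\Phi_i\|_{R_0}\lesssim R^{-m}.$$

Since $\omega\le R^{-m}$, we obtain $\|\Phi_i\|_2\lesssim R^{-m}$. By Cauchy's estimates, $Z_i$ and its first $p-1$ derivatives are $\lesssim R^{-m}$ on the unit disc for $i\le\rho$. For the other $i$ they are $\lesssim1$.

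*Comparing the two bounds.* The change of basis is orthogonal, so

$$\|\mathrm{Wr}(Y)\|_1=\|\mathrm{Wr}(Z_1,\dots,Z_p)\|_1\lesssim R^{-\rho m}.$$

The degrees of the polynomials in $Y$ sum to at most $(1-\delta)m|A|/\beta\le(1-\delta)\rho m$. Lemma A.2 therefore gives

$$\|\mathrm{Wr}(Y)\|_1\ge R^{-(1-\delta)\rho m-o(m)}.$$

As $\rho\ge1$, these bounds are incompatible for large $m$. ∎

*Proof of Proposition 3.1.* If the proposition fails, there is a sequence of counterexamples with $C\to\infty$ and $m\to\infty$. The loss is bounded, so $E_m\to0$. Pass to a subsequence along which $W,\tilde W,f,\tilde f$ converge.

The limits satisfy $\sum_gW_{jg}\lambda_g=\sum_g\tilde W_{jg}\tilde\lambda_g$ for every $j$. By (A2) the limiting $\lambda_g$ are distinct, and by (4) no column of the limiting $W$ vanishes. Borel's theorem then shows that each $\lambda_g$ equals some $\tilde\lambda_h$, and that the two limiting parameters agree up to relabelling.

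Relabel accordingly, and let $t$ be the loss evaluated at the identity permutation. Then

$$t\to0,\qquad t>E_m^{1-\delta},\qquad t>m^{-(1-\delta)m/(2\beta)}. \tag{7}$$

Write $\tilde\lambda_g=\kappa_g\lambda_ge^{q_g}$ with $q_g(0)=0$, and put $c_{jg}=\kappa_g\tilde W_{jg}-W_{jg}$. Then $|q_g(z)|\le4Ke^{K|z|^2}$. The intensities are bounded above and below on $I$, and $\kappa_g=1/\int_I\lambda_ge^{q_g}$. It follows that $\max_{j,g}\max\{\|q_g\|,|c_{jg}|\}$ lies between two positive constant multiples of $t$. Moreover, uniformly on $I$,

$$\sum_g(\tilde W_{jg}\tilde\lambda_g-W_{jg}\lambda_g)=\sum_g(W_{jg}q_g+c_{jg})\lambda_g+O(t^2).$$

Put

$$L=\log(1/t),\qquad n=\lceil2(1+\delta/3)L/\log L\rceil,\qquad m'=\lceil\beta n/(1-\delta/3)\rceil,$$

and let $P_g=T_nq_g$. By (2), $\|q_g-P_g\|\le t^{1+\delta/3+o(1)}$.

The last inequality in (7) gives $2L/\log L\le(1-\delta+o(1))m/\beta$. Since $(1+\delta/3)(1-\delta)<1-\delta/3$, we eventually have $m'\le m$. Taking every $\lfloor m/m'\rfloor$th point of $\mathcal X_m$ then yields $m'+1$ points with gaps at least $1/m'$.

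Apply Lemma A.3 with $m'$ and $\delta/3$ in place of $m$ and $\delta$. Since $m'\to\infty$ and $m'\sqrt{\log m'}=o(L)$, it gives

$$E_m+t^{1+\delta/3+o(1)}\ge t^{1+o(1)}.$$

Hence $E_m\ge t^{1+o(1)}$, which contradicts (7). ∎

## Appendix B: Proof of Theorem 3.2

Let $a_j$ be the sum of the $\alpha_i$ in group $j$, and let $A_{jg}$ be the part of this sum contributed by processes with label $g$. Then $a_j\asymp N$, $\mathbb EA_{jg}=a_j\tau_{jg}$ and $\operatorname{Var}A_{jg}=O(N)$. Given the labels, the events of group $j$ form a Poisson process with intensity $\sum_gA_{jg}\lambda_g$.

**Upper bound for pooled counts.** Let $Y_j(x)$ count the events of group $j$ in $[-1,x]$, and put $F_j=\sum_g\tau_{jg}\Lambda_g$. Doob's maximal inequality, applied given the labels, and the bound on $\operatorname{Var}A_{jg}$ give

$$\mathbb E\|Y_j/a_j-F_j\|=O(N^{-1/2}).$$

Also $\|\hat F_j-F_j\|\le2\|Y_j/a_j-F_j\|$. By the definition of $\hat\vartheta$, the discrepancy $E_m$ between $\hat\vartheta$ and $\vartheta$ therefore has expectation $O(N^{-1/2})$.

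For each $A$, the $\lceil|A|/\beta\rceil$th singular value of $\tau_A$ is positive and continuous on the compact set $\mathcal T$. So (4) holds with a common $\gamma$. Proposition 3.1 and Jensen's inequality give, for every $\delta\in(0,1)$ and all large $m$,

$$\sup_\vartheta\mathbb E_\vartheta\, d(\hat\vartheta,\vartheta)\le C_\delta N^{-(1-\delta)/2}+m^{-(1-\delta)m/(2\beta)}. \tag{8}$$

**Upper bound for individual counts.** The number of events of a process is independent of its label. Given these numbers, the selected pairs are therefore independent with distribution function $H(x,y)=\sum_g\tau_{1g}\Lambda_g(x)\Lambda_g(y)$. There are at least $cN$ pairs except with exponentially small probability. The standard bound for empirical distribution functions in two dimensions gives $\mathbb E\sup|\hat H-H|=O(N^{-1/2})$.

By Borel's theorem the $\Lambda_g$ are linearly independent. The maximum of $|\det[\Lambda_g(x_j)]|$ over $x_1,\dots,x_G\in I$ is thus positive, and by compactness it is bounded below on $\mathcal F_K$. For large $m$ this remains true when the $x_j$ are restricted to $\mathcal X_m$.

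Choose such points for the true $f$, add $x_{G+1}=1$, and put $W_{jg}=\tau_{1g}\Lambda_g(x_j)$. Define $\tilde W$ from $\hat\vartheta$ using the same points. Then (4) holds with $\beta=1$ and a common $\gamma$, and $\mathbb E E_m=O(N^{-1/2})$. The last row of $W$ is $\tau$, so Proposition 3.1 gives (8) with $\beta=1$.

**A bound on the divergence.** From now on the partition is arbitrary. Consider two parameters with the same $\tau$, with intensities bounded above and below by constants, and with $\|\lambda_g-\tilde\lambda_g\|\le u$ for all $g$. For pooled counts, suppose that

$$\Big|\sum_g\tau_{jg}(\Lambda_g-\tilde\Lambda_g)(B_b)\Big|\le v|B_b|\qquad\text{for all }j,b.$$

For individual counts, suppose instead that $|(\Lambda_g-\tilde\Lambda_g)(B_b)|\le v|B_b|$ for all $g,b$. In either case, the Kullback–Leibler divergence between the joint laws of labels and counts satisfies

$$\mathrm{KL}\le C(Nv^2+u^2). \tag{9}$$

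To see this, condition on the labels and use $\mathrm{KL}(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu'))\le(\mu-\mu')^2/\mu'$. For individual counts, (9) is then immediate. For pooled counts, the means in cell $(j,b)$ are at least $cN|B_b|$, and they differ by at most

$$\Big(a_jv+u\sum_g|A_{jg}-a_j\tau_{jg}|\Big)|B_b|.$$

Summing over cells and averaging over labels gives (9).

**Lower bound.** Fix any $f\in\mathcal F_{K/2}$. Adding to each $f_g$ a real polynomial bounded in modulus by $\frac12e^{|z|^2/K}$ leaves the tuple in $\mathcal F_K$. Indeed, (A1) is clear, and (A2) holds because $e^{2r^2/K}-e^{r^2/K}\ge e^{r^2/K}$ for $r\ge K$. The $\lambda_g$ are distinct, so between small perturbations of $f$ the loss is attained at the identity permutation.

Adding $N^{-1/2}z$ to $f_1$ moves the parameter by order $N^{-1/2}$ and keeps (9) bounded. Le Cam's two-point bound gives $\mathcal R(N,m)\ge cN^{-1/2}$.

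For the other term and pooled counts, choose $\tau\in\mathcal T$ and $A$ with $|A|/\rho=\beta$, where $\rho=\operatorname{rank}\tau_A$. Put

$$\Psi=\Big(\sum_{g\in A}\tau_{jg}\Lambda_g(B_b)\Big)_{j,b}.$$

For individual counts, take $A=\{1\}$, $\rho=1$ and $\Psi=(\Lambda_1(B_b))_b$. In both cases, as $f$ varies, $\Psi$ takes values in a fixed linear space of dimension $\rho m$.

Let $n=\lfloor m/\beta\rfloor+1$. The tuples $P=(P_g)_{g\in A}$ of real polynomials of degree at most $n$ with $P_g(0)=0$ form a space of dimension $|A|n>\rho m$. Consider the sphere on which the largest absolute coefficient equals

$$t=(Kn)^{-n/2}/(nm)=m^{-(1+o(1))m/(2\beta)}.$$

On this sphere $|P_g(z)|\le e^{|z|^2/K}/m$, so $f\pm P\in\mathcal F_K$. The Borsuk–Ulam theorem provides a point $P$ of the sphere with $\Psi(f+P)=\Psi(f-P)$.

For these two parameters, (9) holds with $v=0$ and $u\to0$. By (1) and Cauchy's estimate, some $g$ has $\|P_g\|\ge3^{-n}t$. The logarithm of the ratio of the two versions of $\lambda_g$ is $2P_g$ plus a constant, and $P_g(0)=0$. The two parameters are therefore at distance at least $c3^{-n}t$. Le Cam's bound gives

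$$\mathcal R(N,m)\ge m^{-(1+o(1))m/(2\beta)}.$$

Together with (8), for arbitrarily small $\delta$, the two lower bounds prove the theorem. ∎

## Appendix C: Proof of Theorem 3.3

Almost surely every square minor of $\tau$ is non-zero, so $\beta(\tau)=\max(1,G/J)$.

**Part 1.** Let $\epsilon>0$. By Proposition 2.1, there is a set $\mathcal T\times\mathcal F_K$ of prior probability at least $1-\epsilon$ on which every square minor of $\tau$ is non-zero. Let $\hat\vartheta$ be its minimum distance estimator. Since $m\log m\ge(1-o(1))\beta\log N$, (8) and Markov's inequality give

$$\mathbb P\{d(\hat\vartheta,\vartheta)>\tfrac12N^{-1/2+\delta}\}\le\epsilon+o(1).$$

A posterior draw $\vartheta'$ has the same joint law with the data as $\vartheta$, so the same bound holds for $\vartheta'$. The triangle inequality gives $\mathbb P\{d(\vartheta',\vartheta)>N^{-1/2+\delta}\}\le2\epsilon+o(1)$, and $\epsilon$ is arbitrary.

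**Part 2.** Take $A$, $\rho$ and $\Psi$ as in Appendix B. The same $A$ works for almost every $\tau$. Put

$$n=\lfloor(1-\delta)\log N/\log\log N\rfloor+1,\qquad \varepsilon=N^{-1/2+\delta/3}.$$

Then $|A|n>\rho m$, and $\varepsilon/s_k\le N^{-\delta/6+o(1)}$ uniformly in $k\le n$.

Let $\xi=(\xi_{gk})_{g\in A,\,1\le k\le n}$, and cover $\mathbb R^{|A|n}$ by a grid of cubes of side $\varepsilon$. Condition on $\tau$, on the other coefficients in (3), and on the cube $Q$ that contains $\xi$. Outside an event of arbitrarily small probability, the following hold throughout $Q$:

- the norms $\|f_g\|$ are bounded by a constant;
- the distances $\|\lambda_g-\lambda_h\|$, $g\ne h$, are bounded below by a positive constant;
- $|\xi_{gk}|\le s_k\log N$ for all coordinates of $\xi$.

The last property shows that the conditional log-density of $\xi$ varies by $o(1)$ over $Q$. So we may treat $\xi$ as uniform on $Q$.

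The derivative of $\Psi$ with respect to $\xi$ at the centre of $Q$ has rank at most $\rho m$. Choose $w$ in its kernel with largest absolute coordinate $\varepsilon/n^2$. Fix an integer $k\ge2$. Except with probability $O(1/n)$, all the points $\xi+iw$, $0\le i<k$, lie in $Q$. The law of each is within $O(1/n)$ of the uniform law on $Q$ in total variation.

The log-intensities vary by $O(n\varepsilon)$ over $Q$. Taylor's formula therefore shows that any two of these points satisfy (9) with $u=O(n\varepsilon)$ and $v=O(n^2\varepsilon^2)$. Since $\delta<1/2$, we have $Nv^2\to0$. The $k$ laws of the data are thus within $o(1)$ of one another in total variation.

As in Appendix B, the corresponding parameters are at mutual distance at least $c3^{-n}\varepsilon/n^2$, which eventually exceeds $2N^{-1/2+\delta/4}$. No estimate can be within $N^{-1/2+\delta/4}$ of two of them. The $k$ probabilities of success therefore sum to at most $1+o(1)$.

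Averaging over $\xi$ bounds the conditional probability of success by $1/k+o(1)$. Since $k$ is arbitrary and the excluded event has arbitrarily small probability, the result follows. ∎
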